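\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}:}

\begin{document}
\title{One-particle bounds on the many-body Markov matrix of number-conserving fermionic kicks at any filling and strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Within the random phase approximation, the Thouless time of periodically kicked interacting fermions is computed from a doubly stochastic matrix $\M$, formed from the squared moduli of the many-body kick. We ask whether many particles can relax much more slowly under $\M$ than one particle. For number-conserving quadratic kicks of any strength, range and symmetry class, we prove that they cannot. At every filling, the relaxation time in operator norm is at most six times that of one particle, and the inverse gap of $\M^T\M$ exceeds its one-particle value by at most $6$. For any time-dependent sequence of such kicks, the corresponding gaps agree within a factor of $7$. These are counterparts of Aldous' spectral gap theorem for steps that move all particles at once. Exact equality of the gaps fails on a ring of four sites. However, for a fixed finite-range, translation-invariant kick obeying a connectivity condition, the slowest eigenvalues of $\M$ are exactly independent of filling on all large tori of side $L$, in any dimension. For these kicks we also prove that $\tr\M^t$ converges to a free-magnon product when $t/L^2$ has a positive limit and the numbers of particles and holes diverge. All results concern $\M$; the other contributions to the spectral form factor are not estimated.
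\end{abstract}
\maketitle

\section{Introduction}
The spectral correlations of a chaotic quantum system are expected to follow random matrix theory \cite{BGS} beyond a system-dependent Thouless time $t^*$. In Berry's diagonal approximation \cite{Berry}, this time is set by the relaxation of a classical probability. Kos, Ljubotina and Prosen \cite{KLP} found a many-body version of this mechanism using the random phase approximation (RPA), and Refs.~\cite{RP,RMP} extended it to kicked fermions and bosons. With a time reversal symmetry obeying $\mathcal T^2=1$, the leading-order spectral form factor (SFF) reads
\begin{align}
K^{(1)}(t)=2t\,\tr\M^t,\qquad \M_{T,S}=|\langle T|\hat V|S\rangle|^2,\label{SFF}
\end{align}
where $\hat V$ is the kick and $S,T$ label occupation-number states. Kumar, Prosen and Roy \cite{KPR} showed that $\tr\M^t$ also produces the ramp in the other two Dyson classes, where it is accompanied by the trace of a second matrix $\tilde\M$. They obtained $t^*$ from the second-largest eigenvalue $\lambda_1$ of $\M$.

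For number-conserving chains, the computation in Ref.~\cite{KPR} rests on two numerical observations: $\M$ is $SU(2)$ invariant, and $\lambda_1$ does not depend on the particle number $N$. The first implies that every one-particle eigenvalue recurs at every filling. It does not exclude slower modes in other multiplets. Moreover, $\tr\M^t$ is a sum of exponentially many terms. On a $d$-dimensional lattice of side $L$ at finite density, a gap of order $L^{-2}$ alone guarantees $\tr\M^t\simeq1$ only for $t\gtrsim L^{d+2}$.

For infinitesimal kicks, $\M$ is generated by a Heisenberg ferromagnet, or equivalently by the symmetric exclusion process. There the filling independence of the gap follows from Aldous' conjecture, proved by Caputo, Liggett and Richthammer \cite{CLR}. Their octopus inequality led to comparisons with the mean-field ferromagnet \cite{AK,HS}. Recent work bounds individual multiplets \cite{HKS,Alon} and treats other exchange models \cite{CQS}. These results concern time-independent generators. A finite kick moves all particles simultaneously, with interference between their paths. Its matrix $\M$ need be neither normal nor the exponential of a generator.

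We therefore ask: \emph{for an arbitrary number-conserving quadratic kick, can $\M$ relax much more slowly at finite filling than with one particle?} We prove that it cannot, with absolute constants, although exact equality can fail. For connected translation-invariant kicks of finite range on large tori, we prove exact equality and find the scaling limit of $\tr\M^t$. This limit is the free-magnon expression familiar from Floquet circuits \cite{Friedman} and fluctuating hydrodynamics \cite{WS}.

Section~\ref{models} defines the model and states four theorems, which are discussed in Sec.~\ref{outline}. Section~\ref{tools} collects the tools, and Secs.~\ref{p1}--\ref{p3} prove the three general theorems. Lattice kicks are treated in Sec.~\ref{lattice}, and we conclude in Sec.~\ref{concl}. Two estimates are proved in the appendices.

\section{Models and quantities of interest}\label{models}
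We consider fermions on $\Omega\ge2$ orbitals. A physical spin, if present, is part of the orbital label. The kick is
\begin{align}
\hat V=\exp\Big(-i\sum_{a,b}h_{ab}\hat c_a^\dagger\hat c_b\Big),\qquad
\hat V^\dagger\hat c_i\hat V=\sum_av_{ia}\hat c_a,
\end{align}
where $v=e^{-ih}$ is an arbitrary unitary matrix. Labelling basis states by their sets of occupied orbitals, we have
\begin{align}
\M_{T,S}=|\det v_{T,S}|^2\quad(|T|=|S|),\qquad m_{ia}=|v_{ia}|^2 .
\end{align}
Thus $m$ is the one-particle block of $\M$. We write $\tr_N$ for the trace over the $N$-particle block.

A function on subsets is a state of $\Omega$ spins-$1/2$. Let $n_a$ be the occupation of $a$, and let $\sigma_a^-$ and $\sigma_a^+$ empty and fill it, without signs. Put $\Sigma^\pm=\sum_a\sigma_a^\pm$. For $0\le k\le\Omega/2$, the $k$-magnon space $\PP_k$ consists of the functions on $k$-element sets annihilated by $\Sigma^-$. We show in Sec.~\ref{tools} that $\M$ commutes with $\Sigma^\pm$. Its $N$-particle block is therefore unitarily equivalent to
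\begin{align}
\bigoplus_{k=0}^{\min(N,\Omega-N)}\M_k,\qquad \M_k=\M|_{\PP_k}.\label{decomp}
\end{align}
Here $\M_0=1$, and $\M_1$ is $m$ restricted to vectors of zero mean.

We also allow a different kick $v_1,\dots,v_t$ at each step, and set
\begin{align}
\B=\M(v_t)\cdots\M(v_1),\qquad B=m(v_t)\cdots m(v_1).
\end{align}
The decomposition (\ref{decomp}) applies to $\B$ as well. For $1\le N\le\Omega-1$, let $s_N(\B)$ be the operator norm of $\B$ on $N$-particle functions of zero mean. Let $\iota$ be the isometry from $N$-particle functions to symmetric tensors given by $(\iota f)(a_1,\dots,a_N)=f(\{a_1,\dots,a_N\})/\sqrt{N!}$ for distinct indices, and by zero otherwise.

\head{Theorem 1} For every sequence of kicks and every $1\le N\le\Omega-1$, the numbers $s_N=s_N(\B)$ satisfy
\begin{align}
s_1^2\le s_N^2\le\min\Big\{1-\frac{1-s_1^2}{7},\ \frac{1+3s_1^2}{2}\Big\}.\label{T1a}
\end{align}
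In the $N$-particle sector, one also has
\begin{align}
\|\iota\B-B^{\otimes N}\iota\|\le N^{3/2}\big(\max_{i,a}B_{ia}\big)^{1/2}.\label{T1b}
\end{align}

Let $\nabla_{ab}=1-(ab)$, where $(ab)$ exchanges two spins. For a symmetric stochastic matrix $w$, define the ferromagnet
\begin{align}
H[w]=\sum_{a<b}w_{ab}\nabla_{ab}.
\end{align}
For a single kick, we put
\begin{align}
p=m^Tm,\qquad H=H[p],\qquad\gamma_N=1-s_N(\M)^2,\qquad\gamma=\gamma_1 .
\end{align}

\head{Theorem 2} For every kick,
\begin{align}
H(1+6H)^{-1}\le1-\M^T\M\le H.\label{T2a}
\end{align}
If $\gamma>0$, then for all $1\le N\le\Omega-1$,
\begin{align}
\frac1\gamma\le\frac1{\gamma_N}\le\frac1\gamma+6.\label{T2b}
\end{align}

\head{Theorem 3} For every kick, $0\le k\le\Omega/2$ and $t>0$,
\begin{align}
\|\M_k\|\le e^{-k\gamma/1400},\qquad
\tr(\M_k^T\M_k)^{t/2}\le(1+e^{-t/400})^{2\Omega}\,\tr_{\PP_k}e^{-tH/200}.\label{T3a}
\end{align}
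Suppose that all entries of $m^{t_0}$ are at most $\kappa/\Omega$. If $t\ge2t_0$ is an integer and $y=e\kappa\,e^{-\gamma(t-2t_0)/1400}<1$, then for every $N$,
\begin{align}
|\tr_N\M^t-1|\le\frac y{1-y}.\label{T3b}
\end{align}

For the last theorem, let $h$ be a fixed finite-range, translation-invariant hopping on $\mathbb Z^d$ with $r$ orbitals per site. We place it on a torus of side $L$, so that $\Omega=rL^d$. Let $v_\infty$, $m_\infty$ and $p_\infty$ be the matrices of the infinite lattice. We call the kick \emph{connected} if the graph joining $a$ and $b$ whenever $(p_\infty)_{ab}>0$ is connected.

\head{Theorem 4} For a connected lattice kick there is a positive definite matrix $D$, given by Eq.~(\ref{mu}), with the following properties. Put $\omega_{\vec j}=4\pi^2\vec j\cdot D\vec j$ for $\vec j\in\mathbb Z^d$, and $\omega_*=\min_{\vec j\ne0}\omega_{\vec j}$.

(a) There is an $L_0$, depending only on $h$, such that for $L\ge L_0$ and all $1\le N\le\Omega-1$, the nontrivial eigenvalues of largest modulus in the $N$-particle block are those of $m$, with the same multiplicities. Their modulus is $1-\omega_*/L^2+o(L^{-2})$.

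(b) If $L\to\infty$, $t/L^2\to\tau\in(0,\infty)$ and $\min(N,\Omega-N)\to\infty$, then
\begin{align}
\tr_N\M^t\longrightarrow\prod_{\vec j\ne0}\frac1{1-e^{-\omega_{\vec j}\tau}}.\label{T4}
\end{align}

\section{Overview of the results}\label{outline}
\subsection{Bounds valid for every kick}
Define the relaxation time $t_N$ as the first $t$ with $s_N(\M^t)\le1/e$. Since $[(1+3e^{-2})/2]^6<e^{-2}$, Eq.~(\ref{T1a}) applied to $\B=\M^{t_1}$ gives
\begin{align}
t_1\le t_N\le6t_1 .
\end{align}
No locality, translation invariance or normality is required. Equation~(\ref{T3b}) controls the whole trace in Eq.~(\ref{SFF}). At every filling, this trace is close to one after a time $2t_0+O(\gamma^{-1}\ln(e\kappa))$, which involves only one-particle data.

Equation~(\ref{T2a}) replaces the weak-kick mapping to a Heisenberg model by an inequality valid at any strength. The appropriate couplings are the exchange integrals $p_{ab}=\sum_i|v_{ia}|^2|v_{ib}|^2$. A kick acting on just two orbitals gives $\M=1-|v_{ab}|^2\nabla_{ab}$. Hence Theorem 1 also covers every sequence of lazy transpositions and, by a limit, exclusion processes with piecewise continuous time-dependent symmetric rates.

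\subsection{Failure of exact filling independence}
Take nearest-neighbor hopping $-J$ on a ring of four sites, labelled by $\{0,1\}^2$. Then $v=e^{iJ\sigma^x}\otimes e^{iJ\sigma^x}$, and the nontrivial eigenvalues of $m$ are $\cos2J$, $\cos2J$ and $\cos^22J$. Let $f$ equal $1$ on the two pairs of sites sharing their first label, $-1$ on the two pairs sharing their second label, and $0$ on antipodal pairs. A pair of either of the first two kinds keeps its kind with probability $\cos^4J+\sin^4J$, and otherwise becomes antipodal. An antipodal pair goes to the two kinds with equal probability. Since $\M$ is symmetric here,
\begin{align}
\M f=\frac{1+\cos^22J}{2}\,f.\label{ring}
\end{align}
This eigenvalue exceeds $|\cos2J|$ whenever $\sin2J\ne0$. It gives $1/\gamma_2\ge1/\gamma+1/(4-\gamma)$. Thus an additive constant in Eq.~(\ref{T2b}) is necessary even for arbitrarily weak kicks, and $L_0$ cannot be removed from Theorem 4.

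\section{Two-component fermions and the ferromagnet}\label{tools}
\subsection{Representation of $\M$}
We regard operators on Fock space as states of two fermion species, as was done for a dephased chain in Ref.~\cite{MEP}. With the Hilbert--Schmidt inner product, the maps
\begin{align}
\psi_{a\up}F=\hat c_aF,\qquad\psi_{a\dn}F=(-1)^{\hat N}F\hat c_a
\end{align}
obey the canonical anticommutation relations. The operator $|S\rangle\langle T|$ has up particles on $S$ and down particles outside $T$. Unless stated otherwise, our states contain $\Omega$ particles. The number $X=\sum_an_{a\up}n_{a\dn}$ of doubly occupied orbitals then equals the number of empty ones. Let $P$ project onto $X=0$, that is, onto the diagonal operators.

We identify the function $\delta_S$ with $(-1)^{|S|(|S|-1)/2}|S\rangle\langle S|$. Then $n_a=n_{a\up}$ and $\sigma_a^-=\psi_{a\dn}^\dagger\psi_{a\up}$ on the range of $P$. The unitary map $\V F=\hat VF\hat V^\dagger$ satisfies
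\begin{align}
\V^\dagger\psi_{i\alpha}\V=\psi'_{i\alpha}\equiv\sum_av_{ia}\psi_{a\alpha}\quad(\alpha=\up,\dn),\qquad\M=P\V P.\label{fold}
\end{align}
Both $\V$ and $P$ commute with $\Sigma^-=\sum_a\psi_{a\dn}^\dagger\psi_{a\up}$ and with its adjoint. This proves the $SU(2)$ invariance of $\M$.

We split $\psi_{a\alpha}=\xi_{a\alpha}+\zeta_{a\alpha}$, where $\zeta_{a\alpha}=\psi_{a\alpha}n_{a\bar\alpha}$ and $\bar\alpha$ is the opposite spin. Thus $\xi$ empties a singly occupied orbital, while $\zeta$ lowers $X$ by one. For a pair $e=\{a,b\}$, put
\begin{align}
\Xi_e=\xi_{a\up}\xi_{b\dn}+\xi_{b\up}\xi_{a\dn},\qquad v_i^e=v_{ia}v_{ib}.
\end{align}
The operator $\Xi_e$ removes a singlet. The product $\Xi_e^\dagger\Xi_e$ equals $\nabla_e$ when $a$ and $b$ are singly occupied, and vanishes otherwise. Note that $\sum_i|v_i^e|^2=p_e$.

\subsection{Lower bounds for $H[w]$}
Let $w$ be symmetric and stochastic, and let $\gamma_w$ be the smallest eigenvalue of $1-w$ on vectors of zero mean. We use two results of Ref.~\cite{CLR}. Its Theorem 1.1 gives $H[w]\ge\gamma_w$ on $\PP_k$ for $k\ge1$. Its Theorem 2.3, the octopus inequality, gives for each orbital $x$
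\begin{align}
(1-w_{xx})\sum_{a\ne x}w_{xa}\nabla_{xa}-\sum_{a<b;\ a,b\ne x}w_{xa}w_{xb}\nabla_{ab}\ge0.\label{oct}
\end{align}
We claim no novelty for the next lemma. Part (i) is the doubling argument of Refs.~\cite{AK,HS}, and bounds of the type (ii) and (iii) appear in Refs.~\cite{HKS,Alon}. We include a proof to fix the constants.

\head{Lemma 1} (i) $H[w^2]\le2H[w]$. (ii) On $\PP_k$, $H[w]\ge k(1-3\epsilon)/2$, where $\epsilon=1-\gamma_w$. (iii) On $\PP_k$, $H[w]\ge k\gamma_w/7$.

\head{Proof} In the sum of Eq.~(\ref{oct}) over $x$, the coefficient of $\nabla_{ab}$ is $2w_{ab}-(w^2)_{ab}$. This proves (i). In the $k$-particle sector,
\begin{align}
k-H[w]=\sum_{a,b}w_{ab}\sigma_a^+\sigma_b^-+\sum_{a\ne b}w_{ab}n_an_b.\label{Hform}
\end{align}
For a unit vector $f\in\PP_k$, we have $\sum_a\sigma_a^-f=0$ and $\sum_a\|\sigma_a^-f\|^2=k$. The first sum therefore has expectation at most $\epsilon k$. On a set $S$ of size $k\le\Omega/2$, the second sum is at most
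\begin{align*}
\langle1_S,w1_S\rangle\le k^2/\Omega+\epsilon(k-k^2/\Omega)\le k(1+\epsilon)/2.
\end{align*}
This proves (ii). Next apply (i) $n$ times, starting from $1-2^{-n}s(1-w)$, and let $n\to\infty$. We obtain $H[e^{-s(1-w)}]\le sH[w]$. For $\gamma_w>0$, take $s=\ln10/\gamma_w$ and apply (ii) to the left side. The result is $H[w]\ge0.35\,k\gamma_w/\ln10\ge k\gamma_w/7$.

\section{Proof of Theorem 1}\label{p1}
The proof uses a quadratic functional that cannot increase under a kick. For a Hermitian matrix $\phi$, define
\begin{align}
\Lambda_\phi=\sum_{a,b}\phi_{ab}\psi_{a\dn}^\dagger\psi_{b\up},\qquad
Q_\phi=\sum_{a,b,c,d}\phi_{ab}\phi_{cd}\,\psi_{a\up}^\dagger\psi_{c\up}^\dagger\psi_{d\up}\psi_{b\up}.
\end{align}
By Eq.~(\ref{fold}), $\V^\dagger\Lambda_\phi\V=\Lambda_{v^\dagger\phi v}$, and likewise for $Q$. We identify a nonnegative vector $\phi$ with a diagonal matrix. For such $\phi$, both operators commute with $P$, and $Q_\phi=\sum_{a\ne b}\phi_a\phi_bn_{a\up}n_{b\up}\ge0$. For functions $f$ and $g$, set
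\begin{align}
\Psi(\phi;f,g)=\|\Lambda_\phi f-g\|^2+\langle f,Q_\phi f\rangle .
\end{align}

\head{Lemma 2} For every kick and every nonnegative vector $\phi$,
\begin{align*}
\Psi(\phi;\M f,\M g)\le\Psi(m^T\phi;f,g).
\end{align*}

\head{Proof} Write $v^\dagger\phi v=m^T\phi+\eta$, where $\eta$ has zero diagonal. For $a\ne b$, the state $\psi_{a\dn}^\dagger\psi_{b\up}f$ has $a$ doubly occupied and $b$ empty. These states are orthogonal to one another and to the range of $P$. In particular,
\begin{align}
\|\Lambda_\eta f\|^2=\sum_{a\ne b}|\eta_{ab}|^2\langle f,n_an_bf\rangle .
\end{align}
Since $\Lambda_\phi\M f-\M g=P\V(\Lambda_{m^T\phi}f-g+\Lambda_\eta f)$, we get
\begin{align}
\|\Lambda_\phi\M f-\M g\|^2\le\|\Lambda_{m^T\phi}f-g\|^2+\|\Lambda_\eta f\|^2.\label{loss}
\end{align}
Only terms with $\{a,c\}=\{b,d\}$ contribute to the expectation of $Q_{v^\dagger\phi v}$ in $f$. The direct and exchange terms give
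\begin{align}
\langle\M f,Q_\phi\M f\rangle\le\langle\V f,Q_\phi\V f\rangle=\langle f,Q_{m^T\phi}f\rangle-\|\Lambda_\eta f\|^2.\label{gain}
\end{align}
Adding Eqs.~(\ref{loss}) and (\ref{gain}) proves the lemma.
\medskip

Equation~(\ref{gain}) is an analog of Liggett's negative correlation inequality for exclusion \cite{Liggett}. Its remainder cancels the error in Eq.~(\ref{loss}) exactly, so nothing accumulates over many kicks.

We iterate Lemma 2 starting from $\phi=\delta_i$, for which $Q_\phi=0$, and sum over $i$. With $w=B^TB$ and arbitrary functions $g_i$, this yields
\begin{align}
\sum_i\|\sigma_i^-\B f-\B g_i\|^2\le\sum_i\Big\|\sum_aB_{ia}\sigma_a^-f-g_i\Big\|^2+\sum_{a\ne b}w_{ab}\langle f,n_an_bf\rangle.\label{master}
\end{align}

First take $f\in\PP_k$ and $g_i=0$. By Eq.~(\ref{Hform}),
\begin{align}
k\|\B f\|^2\le\langle f,(k-H[w])f\rangle .
\end{align}
Here $\gamma_w=1-s_1^2$. Parts (ii) and (iii) of Lemma 1 give the two upper bounds of Eq.~(\ref{T1a}) on each $\PP_k$ with $k\ge1$. The decomposition (\ref{decomp}) then proves Eq.~(\ref{T1a}), including its lower bound.

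Next let $f$ be any $N$-particle function, and take $g_i=\sum_aB_{ia}\sigma_a^-f$. Put $\beta=\max B_{ia}$, so that $w_{ab}\le\beta$. The right side of Eq.~(\ref{master}) is at most $N(N-1)\beta\|f\|^2$. Since $\iota f=N^{-1/2}\sum_a\delta_a\otimes\iota\sigma_a^-f$, it follows that
\begin{align}
\Big\|\iota\B f-N^{-1/2}\sum_aB\delta_a\otimes\iota\B\sigma_a^-f\Big\|\le\sqrt{(N-1)\beta}\,\|f\|.
\end{align}
Let $\epsilon_N$ be the left side of Eq.~(\ref{T1b}). As $\|B\|\le1$, we obtain $\epsilon_N\le\epsilon_{N-1}+\sqrt{(N-1)\beta}$, with $\epsilon_1=0$. This proves Eq.~(\ref{T1b}).

\section{Proof of Theorem 2}\label{p2}
Put $X'=\V^\dagger X\V$, and let $\Pi'$ project onto $X'>0$. By Eq.~(\ref{fold}), $1-\M^T\M=P\Pi'P$. This is the probability that the kick creates a doubly occupied orbital, and we estimate it from the first two moments of $X'$. With $\mathsf d_i=\psi'_{i\up}\psi'_{i\dn}$,
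\begin{align}
X'=\sum_i\mathsf d_i^\dagger\mathsf d_i,\qquad X'(X'-1)=\sum_{i\ne j}(\mathsf d_i\mathsf d_j)^\dagger\mathsf d_i\mathsf d_j .
\end{align}
In a state $f=Pf$, each orbital can lose only one particle. Hence
\begin{align}
\mathsf d_if=\sum_ev_i^e\,\Xi_ef,\qquad
\mathsf d_i\mathsf d_jf=\sum_{e\cap e'=\emptyset}v_i^ev_j^{e'}\,\Xi_e\Xi_{e'}f,
\end{align}
where the last sum is over ordered pairs $(e,e')$. Terms with different sets of empty orbitals are orthogonal, and each set of four orbitals arises from six ordered pairs. Using the Cauchy--Schwarz inequality within each such set, we find
\begin{align}
PX'P=H,\qquad PX'(X'-1)P\le6\mathcal D,\qquad\mathcal D=\sum_{e\cap e'=\emptyset}p_ep_{e'}\nabla_e\nabla_{e'}.\label{moments}
\end{align}
Since $\Pi'\le X'$, the upper bound in Eq.~(\ref{T2a}) follows.

To bound $\mathcal D$ we expand $H^2$, as in the Bochner method \cite{BCDP}. The antisymmetrizer of three spins-$1/2$ vanishes, so for distinct $x,a,b$,
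\begin{align*}
\nabla_{xa}\nabla_{xb}+\nabla_{xb}\nabla_{xa}=\nabla_{xa}+\nabla_{xb}-\nabla_{ab}.
\end{align*}
Also $\nabla_e^2=2\nabla_e$. Thus $H^2-\mathcal D$ is a linear combination of the $\nabla_{ab}$, with coefficients
\begin{align*}
2p_{ab}^2+p_{ab}\sum_{c\ne a,b}(p_{ac}+p_{bc})-\sum_{x\ne a,b}p_{xa}p_{xb}=2p_{ab}-(p^2)_{ab}.
\end{align*}
By Lemma 1(i), $H^2-\mathcal D=2H[p]-H[p^2]\ge0$. Consequently $PX'^2P\le H+6H^2$. For any two functions $f$ and $u$,
\begin{align}
0\le\|\Pi'f-X'u\|^2\le\langle f,(1-\M^T\M)f\rangle-2\operatorname{Re}\langle f,Hu\rangle+\langle u,(H+6H^2)u\rangle .
\end{align}
The choice $u=(1+6H)^{-1}f$ proves the lower bound in Eq.~(\ref{T2a}). Finally, $H\ge\gamma$ on $\PP_k$ for $k\ge1$ \cite{CLR}, so $\gamma_N\ge\gamma/(1+6\gamma)$. Together with $\gamma_N\le\gamma$, this is Eq.~(\ref{T2b}).

\section{Proof of Theorem 3}\label{p3}
Two moments cannot show that a probability is exponentially small. We use instead an exponential weight in $X$, in the spirit of Combes and Thomas \cite{CT}.

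\subsection{A weighted estimate}
Define $\xi'_{i\alpha}$ and $\zeta'_{i\alpha}$ by the same linear combinations as $\psi'_{i\alpha}$. Each has norm at most one, because its anticommutator with its adjoint is at most one. By unitarity of $v$, on states with $\Omega$ particles,
\begin{align}
\sum_i(\zeta'_{i\alpha})^\dagger\zeta'_{i\alpha}=\sum_i\xi'_{i\alpha}(\xi'_{i\alpha})^\dagger=X.\label{count}
\end{align}
Put $A_i=\xi'_{i\up}\xi'_{i\dn}=\sum_ev_i^e\Xi_e$, and let $\tilde H=\sum_ep_e\Xi_e^\dagger\Xi_e$ be the ferromagnet on the singly occupied orbitals. Appendix~\ref{appA} proves
\begin{align}
\sum_iA_i^\dagger A_i\ge\tilde H-17X.\label{comm}
\end{align}

Let $g=Pg$ and $F=e^{-\theta X}\V^\dagger g$, where $z=e^\theta\in[1,2]$. We have $\mathsf d_i\V^\dagger g=0$. Conjugation by $e^{-\theta X}$ turns this into $(\xi'_{i\up}+z\zeta'_{i\up})(\xi'_{i\dn}+z\zeta'_{i\dn})F=0$. Using $\{\zeta_{a\up},\xi_{b\dn}\}=\delta_{ab}\psi_{a\dn}\psi_{a\up}$, we obtain
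\begin{align}
A_iF=-z(\xi'_{i\up}+z\zeta'_{i\up})\zeta'_{i\dn}F+z\xi'_{i\dn}\zeta'_{i\up}F-z\sum_av_{ia}^2\psi_{a\dn}\psi_{a\up}F .
\end{align}
The matrix $(v_{ia}^2)$ is a contraction, since the moduli of its entries form the doubly stochastic matrix $m$. Equation~(\ref{count}) and the triangle inequality give $\sum_i\|A_iF\|^2\le(6+2+2)^2\langle F,XF\rangle$. With Eq.~(\ref{comm}), this yields
\begin{align}
\langle F,\mathcal HF\rangle\le122\,\langle F,XF\rangle,\qquad\mathcal H\equiv\tilde H+5X.\label{agmon}
\end{align}

\subsection{Singular values}
Let $\tilde\PP_k$ consist of the states with $\Omega$ particles, $k$ of them up, that are annihilated by $\Sigma^-$. It is invariant under $\V$, $X$ and $\mathcal H$. The operator $\mathcal H$ also preserves the positions of the doubly occupied and empty orbitals. Fix $x$ positions of each kind. Replacing these $2x$ orbitals by a fixed spin singlet embeds the corresponding block of $\tilde\PP_k$ isometrically into $\PP_k$. The bonds touching them have total weight at most $2x$, and $\nabla_e\le2$. Thus $H\le\tilde H+4x$ as forms on the image.

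By the min-max principle, the $j$th eigenvalue of $\mathcal H$ in this block is at least $x$ plus the $j$th eigenvalue of $H$ on $\PP_k$. There are at most $\binom\Omega x^2$ such blocks. Using Lemma 1(iii), the eigenvalues $E_1\le E_2\le\cdots$ of $\mathcal H$ on $\tilde\PP_k$ therefore obey
\begin{align}
E_1\ge\frac{k\gamma}7,\qquad\sum_je^{-sE_j}\le(1+e^{-s/2})^{2\Omega}\,\tr_{\PP_k}e^{-sH}\quad(s>0).\label{Ej}
\end{align}

Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $\M_k$, and let $g_1,\dots,g_n$ be its first $n$ orthonormal left singular vectors. Denote the Gram matrix of the vectors $e^{-\theta X}\V^\dagger g_j$ by $\Gamma(\theta)$, and the orthogonal projector onto their span by $\Pi_\theta$. Then $\Gamma(0)=1$. Since $e^{-2\theta X}\ge P$, we have $\det\Gamma(\theta)\ge\prod_{j\le n}\rho_j^2$. For $0\le\theta\le\ln2$, Eq.~(\ref{agmon}) holds on the whole span, so
\begin{align}
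-\frac d{d\theta}\ln\det\Gamma(\theta)=2\tr(X\Pi_\theta)\ge\frac2{122}\tr(\mathcal H\Pi_\theta)\ge\frac2{122}\sum_{j\le n}E_j .
\end{align}
Integrating and using $\ln2/122>1/200$, we get $\prod_{j\le n}\rho_j\le\prod_{j\le n}e^{-E_j/200}$ for every $n$. Such product inequalities imply $\sum_j\rho_j^t\le\sum_je^{-tE_j/200}$ for all $t>0$ \cite[Ch.~II]{Bhatia}. This sum and the case $n=1$, combined with Eq.~(\ref{Ej}), prove Eq.~(\ref{T3a}).

\subsection{The trace}
For a nonnegative vector $\phi$, the Cauchy--Binet formula and Hadamard's inequality give
\begin{align}
\sum_T\M_{T,S}\prod_{i\in T}\phi_i=\det(v^\dagger\phi v)_{S,S}\le\prod_{a\in S}(m^T\phi)_a .
\end{align}
We iterate this $t_0$ times and take $\phi$ to be the indicator of a $k$-element set. It follows that every entry of $\M^{t_0}$ in the $k$-particle sector is at most $(k\kappa/\Omega)^k$. The entries sum to $\binom\Omega k$, so in this sector
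\begin{align}
\|\M^{t_0}\|_{\rm HS}^2\le\binom\Omega k\Big(\frac{k\kappa}\Omega\Big)^k\le(e\kappa)^k.\label{HS}
\end{align}
Hence $|\tr\M_k^t|\le\|\M_k^{t_0}\|_{\rm HS}^2\|\M_k\|^{t-2t_0}\le y^k$. Summing over $k\ge1$ proves Eq.~(\ref{T3b}).

\section{Lattice kicks: Thouless time and scaling limit}\label{lattice}
We now prove Theorem 4 and apply it to the models of Ref.~\cite{KPR}. In this section $L$ is large, and the positive constants $c,C,\kappa$ may depend on $h$ and $\tau$.

\subsection{One particle}
Label the orbitals by the periodic grid $\mathbb Z_{rL}\times\mathbb Z_L^{d-1}$. By connectedness and translation invariance, the ends of each grid bond are joined by a path of bounded length on which $p_e\ge c$. These paths use each pair $e$ a bounded number of times. For a path of length $l$ from $a$ to $b$, the exchange $(ab)$ is a product in which each exchange along the path occurs at most twice. The triangle inequality then gives $\nabla_{ab}\le4l\sum_{e\in\text{path}}\nabla_e$. Therefore
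\begin{align}
H\ge c\sum_{e\in\text{grid}}\nabla_e.\label{grid}
\end{align}
In the one-particle sector $H=1-m^Tm$, so $\gamma\ge c/L^2$. Equation~(\ref{grid}) also bounds the $r\times r$ Bloch blocks $m(\vec q)$, $\vec q\in[-\pi,\pi]^d$. Their largest singular value is at most $e^{-c|\vec q|^2}$, and the others are at most $1-c$.

The entries of $v_\infty$ decay faster than any exponential, and $v$ is its periodization. Thus $m(\vec q)=m_\infty(\vec q)+O(e^{-L})$, where $m_\infty(\vec q)$ is analytic and obeys the same bounds. At $\vec q=0$, the eigenvalue $1$ is simple, with constant left and right eigenvectors. It continues to an analytic eigenvalue $\mu(\vec q)$. Its gradient at zero is proportional to $\sum_{\vec x}\vec x\,\|v_\infty(\vec x)\|_{\rm HS}^2$. By Parseval's identity, this is proportional to the Brillouin-zone integral of $\partial_{\vec q}\tr h(\vec q)$, which vanishes. Hence
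\begin{align}
\mu(\vec q)=\exp\big[-\vec q\cdot D\vec q+O(|\vec q|^3)\big].\label{mu}
\end{align}
The symmetric matrix $D$ is real because $\mu(-\vec q)=\mu(\vec q)^*$. It is positive definite because $|\mu(\vec q)|\le e^{-c|\vec q|^2}$.

Let $t/L^2\to\tau$. For fixed $\vec j$, the matrix $m(2\pi\vec j/L)^t$ converges to $e^{-\omega_{\vec j}\tau}$ times the projector onto constants. Its norm is at most $e^{-c|\vec j|^2}$ throughout the Brillouin zone. Writing $\varrho$ for the spectral radius of $\M_1$, we conclude that
\begin{align}
\tr m^t\to\sum_{\vec j}e^{-\omega_{\vec j}\tau},\qquad
\|\M_1^t\|\to e^{-\omega_*\tau},\qquad
\varrho^t\to e^{-\omega_*\tau},\qquad
\max_{i,a}(m^t)_{ia}\le\frac\kappa\Omega.\label{one}
\end{align}

\subsection{Proof of Theorem 4}
For (a), take $t=L^2$. By Eq.~(\ref{T3a}), there is a fixed $k_0$ such that $\|\M_k^t\|\le e^{-2\omega_*}$ for all $k>k_0$. For $f\in\PP_k$, the tensor $\iota f$ has zero mean in each index. Thus for $2\le k\le k_0$, Eqs.~(\ref{T1b}) and (\ref{one}) give
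\begin{align}
\|\M_k^t\|\le\|\M_1^t\|^2+k_0^{3/2}\sqrt{\kappa/\Omega}=e^{-2\omega_*}+o(1).
\end{align}
Since $\varrho^t\to e^{-\omega_*}$, every $\M_k$ with $k\ge2$ has spectral radius strictly below $\varrho$ for large $L$. With Eq.~(\ref{decomp}), this proves (a).

For (b), first fix $k$, and split $t$ into three nearly equal integers. For each part $u$, consider $Y=\iota\M^u\iota^\dagger$ and $Z=(m^u)^{\otimes k}$ on symmetric tensors of rank $k$. Their Hilbert--Schmidt norms are bounded, by Eqs.~(\ref{HS}) and (\ref{one}). We have
\begin{align*}
Y-Z=(\iota\M^u-Z\iota)\iota^\dagger-Z(1-\iota\iota^\dagger).
\end{align*}
The first term has norm $O(\Omega^{-1/2})$ by Eq.~(\ref{T1b}). The second involves only columns of $Z$ with a repeated index, so its squared Hilbert--Schmidt norm is at most $\binom k2\Omega^{k-1}(\kappa/\Omega)^k$. We may therefore replace the three factors $Y$ by $Z$ one at a time inside the trace, with error $O(\Omega^{-1/2})$.

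It follows that $\tr_k\M^t$ is, up to $o(1)$, the coefficient of $z^k$ in $\exp[\sum_{l\ge1}z^l\tr(m^{lt})/l]$. By Eq.~(\ref{decomp}), $\tr\M_k^t=\tr_k\M^t-\tr_{k-1}\M^t$. Equation~(\ref{one}) now shows that $\tr\M_k^t$ converges to the coefficient of $z^k$ in $\prod_{\vec j\ne0}(1-ze^{-\omega_{\vec j}\tau})^{-1}$.

It remains to sum over $k$. Weyl's inequality between eigenvalues and singular values \cite{Bhatia}, followed by Eq.~(\ref{T3a}), gives
\begin{align}
|\tr\M_k^t|\le\|\M_k\|^{t/2}\tr(\M_k^T\M_k)^{t/4}\le e^{-ck}(1+e^{-t/800})^{2\Omega}\,\tr_{\PP_k}e^{-tH/400}.
\end{align}
The middle factor tends to one. Appendix~\ref{appB} shows that the last trace is bounded uniformly in $k$ and $L$. Dominated convergence proves Eq.~(\ref{T4}).

\subsection{The three symmetry classes and higher dimensions}
For one band with dispersion $\varepsilon(\vec q)$, Parseval's identity gives
\begin{align}
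D_{ll'}=\frac12\int\frac{d^dq}{(2\pi)^d}\,\partial_l\varepsilon\,\partial_{l'}\varepsilon .
\end{align}
Connectedness can fail only if the support of $v_\infty$ lies in a coset of a proper subgroup of $\mathbb Z^d$. In that case $\varepsilon(\vec q+\vec q_0)-\varepsilon(\vec q)$ is constant for some $\vec q_0\ne0$. This is impossible when the nearest-neighbor hopping is nonzero in every direction.

In the $\mathcal T^2=-1$ chain of Ref.~\cite{KPR}, the hopping matrix is $\bar JR$, with $R\in SU(2)$ and $\bar J^2=|J_{\up\up}|^2+|J_{\up\dn}|^2$. Then $(v_\infty)_{x,x+n}=(-i)^n\mathrm J_n(2\bar J)R^n$, where $\mathrm J_n$ is a Bessel function. Summing over the physical spin shows that $\mu$ is the same as for a spinless chain with hopping $\bar J$. If $J_{\up\up}J_{\up\dn}\ne0$, at least one of $R^n$ and $R^{n+1}$ has no zero entry. Since $\mathrm J_n(2\bar J)\ne0$ for large $n$, a row of $v_\infty$ is nonzero on both orbitals of one site and on an orbital of a neighboring site. The kick is therefore connected.

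\begin{table}[h]
\begin{tabular}{|l|l|l|l|}
\hline
Class & Hopping & Condition & $D$\\ \hline
$\mathcal T^2=1$, chain or hypercubic lattice & $J$ & $J\ne0$ & $J^2$\\
No $\mathcal T$-symmetry, chain & $J$ and next-neighbor $ig$ & $J\ne0$ & $J^2+4g^2$\\
$\mathcal T^2=-1$, chain & $J_{\up\up},J_{\up\dn}$ & $J_{\up\up}J_{\up\dn}\ne0$ & $|J_{\up\up}|^2+|J_{\up\dn}|^2$\\ \hline
\end{tabular}
\caption{The number-conserving kicks of Ref.~\cite{KPR}. At any fixed strength and uniformly in the filling, $|\lambda_1|=1-4\pi^2D/L^2+o(L^{-2})$.}\label{tab}
\end{table}

Table~\ref{tab} lists the results. The constant $D$ is exactly quadratic in the hopping, however strong the kick. For the spinless models, the gap is twice the weak-kick expression printed in Ref.~\cite{KPR}. As a check, the nearest-neighbor chain has $\mu(2\pi/L)=\mathrm J_0(4J\sin(\pi/L))$. At $J=1$ and $L=10,12,14,16$, this gives $0.6530$, $0.7495$, $0.8115$ and $0.8535$, matching the many-body diagonalization in Table I of Ref.~\cite{RP}.

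\section{Conclusion}\label{concl}
For every number-conserving quadratic kick, the relaxation of $\M$ at any filling is controlled by the one-particle matrix $m$, up to absolute constants. Exact filling independence of $\lambda_1$ is not a consequence of $SU(2)$ symmetry, as the four-site ring shows. It does hold for connected finite-range, translation-invariant kicks on large tori. For these kicks at finite density, the whole trace $\tr\M^t$ approaches one on the scale $L^2$, according to Eq.~(\ref{T4}).

Our constants are not optimized. Equation~(\ref{ring}) suggests asking whether $s_N\le(1+s_1^2)/2$ holds for every single kick, which we have not proved. We have also not treated kicks with pairing, the matrix $\tilde\M$, or the accuracy with which Eq.~(\ref{SFF}) approximates the full SFF.

\appendix
\section{Proof of Eq.~(\ref{comm})}\label{appA}
Let $o_a=\xi_{a\alpha}\xi_{a\alpha}^\dagger$ project onto the states with $a$ empty, so that $\sum_ao_a=X$. Since $A_iA_i^\dagger\ge0$,
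\begin{align}
A_i^\dagger A_i\ge[A_i^\dagger,A_i]=\sum_{e,e'}(v_i^e)^*v_i^{e'}[\Xi_e^\dagger,\Xi_{e'}].
\end{align}
Disjoint pairs do not contribute. For $e=e'=\{a,b\}$, we have $\Xi_e\Xi_e^\dagger=2o_ao_b\le o_a+o_b$. After summing over $i$, these terms are at least $\tilde H-X$.

The remaining pairs share exactly one orbital $b$. They contribute $\sum_bm_{ib}T_{ib}$, where
\begin{align*}
T_{ib}=\sum_{a\ne c;\ a,c\ne b}v_{ia}^*v_{ic}[\Xi_{ab}^\dagger,\Xi_{cb}].
\end{align*}
Write $\Xi_{cb}=\sum_\alpha\xi_{c\alpha}\chi_\alpha$, with $\chi_\up=\xi_{b\dn}$ and $\chi_\dn=-\xi_{b\up}$. For $a\ne c$,
\begin{align}
[\Xi_{ab}^\dagger,\Xi_{cb}]=-\sum_{\alpha,\alpha'}\xi_{c\alpha'}G_{\alpha'\alpha}\xi_{a\alpha}^\dagger,\qquad G_{\alpha'\alpha}=\{\chi_{\alpha'},\chi_\alpha^\dagger\}.
\end{align}
Each $G_{\alpha'\alpha}$ has norm at most one, so the $2\times2$ block matrix $G$ has norm at most two. We insert this expression into $T_{ib}$, and add and subtract its terms with $a=c$. This gives
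\begin{align}
|\langle F,T_{ib}F\rangle|&\le2\sum_\alpha\|(\xi'_{i\alpha}-v_{ib}\xi_{b\alpha})^\dagger F\|^2+4\sum_{a\ne b}m_{ia}\langle F,o_aF\rangle\notag\\
&\le4\sum_\alpha\|(\xi'_{i\alpha})^\dagger F\|^2+8\sum_am_{ia}\langle F,o_aF\rangle .
\end{align}
The last line does not depend on $b$, and $\sum_bm_{ib}=1$. By Eq.~(\ref{count}), its sum over $i$ is $16\langle F,XF\rangle$. This proves Eq.~(\ref{comm}).

\section{Bound on the ferromagnetic trace at diffusive times}\label{appB}
We show that $\sum_k\tr_{\PP_k}e^{-sH}$ is bounded uniformly in $L$ when $s/L^2$ is bounded away from zero. Total-spin bounds in boxes are a standard tool of spin-wave theory \cite{CGS}. Here we use them at all scales simultaneously.

Start from the whole grid, viewed as a box, and repeatedly bisect a longest side as evenly as possible, until only single orbitals remain. Generation $j$ contains at most $2^j$ disjoint boxes $I$ with at least two orbitals. In producing such a box, some direction has been cut at least $j/d$ times, and it was longest when it was last cut. The longest side of $I$ is therefore at most $CL2^{-j/d}$.

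Let $|I|/2-k_I$ be the total spin of $I$, and let $\Delta_I$ be the graph Laplacian of the box. The gap of $\Delta_I$ is at least $c\,2^{2j/d}/L^2$. Lemma 1(iii), applied to $w=1-\Delta_I/(2d)$, gives $\sum_{e\subset I}\nabla_e\ge c\,2^{2j/d}k_I/L^2$, where the sum is over grid bonds. We average over generations with weights proportional to $2^{-j/d}$ and use Eq.~(\ref{grid}):
\begin{align}
H\ge\frac c{L^2}\sum_I2^{j(I)/d}\,k_I .
\end{align}
Any two boxes are nested or disjoint, so the $k_I$ commute. They take nonnegative integer values. Since the addition of two spins is multiplicity free, each set of values labels at most one multiplet. The spaces $\PP_k$ together contain one state from each multiplet. Therefore
\begin{align}
\sum_k\tr_{\PP_k}e^{-sH}\le\prod_{j\ge0}\Big(1-e^{-c\,2^{j/d}s/L^2}\Big)^{-2^j}.
\end{align}
The product converges and decreases with $s/L^2$, which proves the claim.

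\end{document}
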